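# Optimal Dimension-Free Subgradient Complexity for Nonexpansive Mappings and Monotone Lipschitz-Type Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh's viscosity extragradient method finds a fixed point of a nonexpansive mapping that also solves a monotone, Lipschitz-type continuous Ky Fan inequality, using two strongly convex programs per iteration. We determine, up to absolute constants, how many subgradient evaluations this problem requires at a small tolerance $\varepsilon$. The worst case is taken over all closed convex sets of diameter at most $D$ in Hilbert space, and the subgradients in the second variable have a prescribed concave modulus of continuity. The answer is $D^2/\varepsilon^2$ times the cost of one program. Anh's scheme with an accelerated inner solver attains this bound, and no randomized method improves on it on a certain polytope of exponentially large dimension. For $\nu$-Hölder subgradients, reaching dual gap $\eta$ has worst-case cost of exact order $\eta^{-(2+2\nu)/(1+3\nu)}$. When $0<\nu<1$, this exponent is strictly larger than that of mixed variational inequalities with the same regularity.

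**Keywords** Ky Fan inequality · Nonexpansive mapping · Lipschitz-type continuous · Oracle complexity · Lower bound

## 1 Introduction

The Ky Fan inequality [1] asks for a point $x^*$ of a convex set $C$ such that $f(x^*,y)\ge0$ for all $y\in C$. Under the Lipschitz-type condition of Mastroeni [2], monotone problems of this form can be solved by an extragradient method [3]. Anh [4] combined that method with viscosity approximation to find a solution that is also a fixed point of a nonexpansive mapping. The advantage stressed in [4] is that an iteration needs only two strongly convex programs, whereas earlier schemes needed a regularized Ky Fan inequality.

In general these programs must themselves be solved iteratively. The total work is then the number of iterations multiplied by the cost of one program. For mixed variational inequalities such a product is wasteful: acceleration and sliding replace it by the sum of the costs of one variational inequality and one convex minimization problem [5, 6]. One may therefore hope for a similar improvement of the method of [4].

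We show that, in the generality of [4], there is none. For every concave modulus of continuity of the subgradients, the product is the exact worst-case order over all convex sets of a given diameter, even for randomized methods. For example, let the subgradients be Hölder continuous with exponent $1/3$. A mixed variational inequality can then be solved to dual gap $\eta$ with $O(\eta^{-1})$ evaluations, while Lipschitz-type Ky Fan inequalities need order $\eta^{-4/3}$.

Section 2 fixes the model, reviews earlier bounds and describes an inexact form of Anh's scheme. Section 3 proves the matching bounds. Section 4 applies them to Hölder classes and makes the comparison with mixed variational inequalities.

## 2 Preliminaries

Let $L,D>0$, and let $\omega:[0,\infty[\,\to[0,\infty[$ be concave and nondecreasing. We allow $\omega(0)>0$, which covers nonsmooth problems. The solution set of the Ky Fan inequality is denoted by $\mathrm{Sol}(f,C)$. A triple $(C,f,S)$ is called *admissible* iff the following conditions hold.

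**(A1)** $C$ is a nonempty, closed and convex subset of a real Hilbert space, with diameter at most $D$. The mapping $S:C\to C$ is nonexpansive, and $\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)\ne\emptyset$.

**(A2)** $f:C\times C\to\mathbb R$ is continuous and vanishes on the diagonal. It is monotone, that is, $f(x,y)+f(y,x)\le0$, and it is Lipschitz-type continuous:
$$f(x,z)-f(x,y)-f(y,z)\le \tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2,\quad\forall x,y,z\in C.$$

**(A3)** $f(x,\cdot)$ is convex and has subgradients $f'(x,y)\in\partial_2f(x,y)$ such that
$$\|f'(x,y)-f'(x,z)\|\le\omega(\|y-z\|),\quad\forall x,y,z\in C.$$

Apart from the quantitative bounds $D$ and $\omega$, these are the assumptions of [4]. Put $\lambda=1/(2L)$. The two programs of [4] at a point $x\in C$ are
$$\hat y(x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad \hat t(x)=\operatorname*{argmin}_{t\in C}\Big\{\lambda f(\hat y(x),t)+\tfrac12\|t-x\|^2\Big\}.\tag{1}$$

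We consider two tasks. The first combines the stopping test of [4, Sect. 4] with the fixed point residual. The second uses the dual gap.

- **Task I.** Find $x\in C$ with $\|x-\hat t(x)\|\le\varepsilon$ and $\|x-S(x)\|\le\varepsilon$.
- **Task II** ($S$ is the identity). Find $x\in C$ with $\mathrm{Gap}(x):=\sup_{u\in C}f(u,x)\le L\varepsilon^2$.

A *call* at $(x,y)\in C\times C$ returns $f(x,y)$ and $f'(x,y)$. A *method* knows $C,S,L,D,\omega,\varepsilon$, makes calls adaptively and possibly at random, and returns a point of $C$. All other computation is free. The *complexity* of a task is the least $m$ such that, for every $C$ and $S$, some method with at most $m$ calls succeeds with probability at least $1/2$ for each $f$ that makes the triple admissible.

Let us recall what is known for $\omega(t)=Mt^\nu$, $0\le\nu\le1$, and gap $\eta$. If the programs (1) are solved exactly, $O(LD^2/\eta)$ of them suffice; see Nemirovski [7] for variational inequalities and Stonyakin et al. [8] for bifunctions. Lipschitz variational inequalities need order $LD^2/\eta$ calls [7], and convex minimization needs order $(MD^{1+\nu}/\eta)^{2/(1+3\nu)}$ calls [9, 10]. The sum of these two quantities is thus a lower bound for Task II. For $0<\nu<1$ we know of no better one in the literature. Chen, Lan and Ouyang [5] attain the sum for mixed variational inequalities with $\nu=1$.

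The case $\nu=1$ also contains smooth saddle point problems with weak coupling. For these, accelerated inner solvers were used by He and Monteiro [11], and Wang and Li [12] obtained an upper bound of product form up to logarithms. The lower bound of Zhang, Hong and Zhang [13] is additive. The recent preprint [14] reports that a mixed term is necessary for smooth saddle point problems with nonlinear coupling, so we claim no priority for the failure of additivity at $\nu=1$. Our theorem concerns all moduli, including the exponents $0<\nu<1$ where the rate in $\eta$ itself changes, and it covers the common element problem of [4].

The cost of one program will be measured by
$$n_\varepsilon=\min\big\{k\in\{1,2,\dots\}:\ \omega(\varepsilon k^{-3/2})\le L\varepsilon\sqrt k\,\big\}.\tag{2}$$
Since $\omega$ is concave, nondecreasing and nonnegative,
$$\omega(t_0)\min\{1,t/t_0\}\le\omega(t)\le\omega(t_0)(1+t/t_0),\quad\forall t\ge0,\ t_0>0.\tag{3}$$

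**Lemma 2.1** *For an admissible triple and $x\in C$,*
$$0.4\,\|x-\hat y(x)\|\le\|x-\hat t(x)\|\le1.6\,\|x-\hat y(x)\|.$$

*Proof* Write $y=\hat y(x)$ and $t=\hat t(x)$. Optimality in (1) gives
$$\lambda\big(f(x,t)-f(x,y)\big)\ge\langle x-y,t-y\rangle,\qquad-\lambda f(y,t)\ge\langle x-t,y-t\rangle.$$
Adding and using (A2), we get $\|t-y\|^2\le\frac14\|x-y\|^2+\frac14\|t-y\|^2$. Hence $\|t-y\|\le0.6\|x-y\|$. □

The next lemma is a version of the accelerated methods of Lan [15] and Nesterov [16]. We prove it in the form that we need. Throughout, $\sigma=1/400$.

**Lemma 2.2** *For an admissible triple and $z,x\in C$, one can compute, with $n_\varepsilon/\sigma^2$ calls and as many projections onto $C$, a pair $\mathcal A(z,x)=(\bar v,v)\in C\times C$ such that, for all $u\in C$,*
$$2\lambda\big(f(z,\bar v)-f(z,u)\big)+\|\bar v-x\|^2\le(1+\sigma)\big(\|u-x\|^2-\|u-v\|^2\big)+\sigma\varepsilon^2.\tag{4}$$

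*Proof* Put $n=n_\varepsilon$, $m=n/\sigma^2$, $A_j=j(j+1)/2$ and $\kappa=\sigma A_m$, so that $\kappa\ge4n^2$. Let $h=\lambda f(z,\cdot)$ and $q=\frac12\|\cdot-x\|^2$. Start from $v_0=\bar v_0=x$ and $\Psi_0=\kappa q$. For $j=1,\dots,m$, let $\ell_j$ be the linearization of $h$ at $\xi_j=(A_{j-1}\bar v_{j-1}+jv_{j-1})/A_j$, and set
$$\Psi_j=\Psi_{j-1}+j(\ell_j+q),\qquad v_j=\operatorname*{argmin}_C\Psi_j,\qquad\bar v_j=\frac{A_{j-1}\bar v_{j-1}+jv_j}{A_j}.$$
Each step takes one call and one projection.

Put $d_j=\|v_j-v_{j-1}\|$, so that $\|\bar v_j-\xi_j\|=jd_j/A_j$. By (A3), (2) and (3),
$$h(y)-\ell_j(y)\le\lambda\,\omega(\|y-\xi_j\|)\,\|y-\xi_j\|\le\tfrac12\varepsilon\sqrt n\,\|y-\xi_j\|+\tfrac12n^2\|y-\xi_j\|^2.$$
Together with convexity and $j^2\le2A_j$, this yields
$$A_j(h+q)(\bar v_j)\le A_{j-1}(h+q)(\bar v_{j-1})+j(\ell_j+q)(v_j)+\tfrac12\varepsilon\sqrt n\,jd_j+n^2d_j^2.$$
Strong convexity of $\Psi_{j-1}$ gives
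$$\Psi_j(v_j)\ge\Psi_{j-1}(v_{j-1})+\tfrac\kappa2d_j^2+j(\ell_j+q)(v_j).$$
So the quantity $A_j(h+q)(\bar v_j)-\Psi_j(v_j)$, which is zero for $j=0$, increases at step $j$ by at most
$$\tfrac12\varepsilon\sqrt n\,jd_j-\tfrac\kappa4d_j^2\le\frac{\varepsilon^2nj^2}{4\kappa}.$$
Since $\sum_{j\le m}j^2\le mA_m$, we obtain $(h+q)(\bar v_m)\le\Psi_m(v_m)/A_m+\sigma\varepsilon^2/2$. Finally, $\Psi_m/A_m$ is $(1+\sigma)$-strongly convex and is bounded above by $h+(1+\sigma)q$ on $C$. This proves (4) for $(\bar v,v)=(\bar v_m,v_m)$. □

Using $\mathcal A$ in place of (1), Anh's scheme becomes
$$\begin{cases}(y^k,\tilde y^k)=\mathcal A(x^k,x^k),\qquad(\tilde t^k,t^k)=\mathcal A(y^k,x^k),\\[2pt] x^{k+1}=\alpha_kg(x^k)+\beta_kx^k+\gamma_k\big(\mu S(x^k)+(1-\mu)t^k\big),\end{cases}\tag{5}$$
where $x^0\in C$ and $g:C\to C$ is any contraction. We take $\mu=\frac12$ and the weights of the numerical example in [4]:
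$$\alpha_k=\frac1{k+2},\qquad\beta_k=\frac12,\qquad\gamma_k=\frac k{2(k+2)}.$$

## 3 Complexity Results

**Theorem 3.1** *There are absolute constants $a_0,a_1,a_2>0$ with the following property. For all $L,D,\omega$ as in Sect. 2 and all $0<\varepsilon\le a_0D$, the complexity of each of Tasks I and II lies between*
$$a_1\,\frac{D^2}{\varepsilon^2}\,n_\varepsilon\qquad\text{and}\qquad a_2\,\frac{D^2}{\varepsilon^2}\,n_\varepsilon .$$
*The upper bound is attained by the deterministic scheme (5), returning a selected iterate for Task I and an average for Task II. The lower bound holds on a polytope that depends on the parameters. For Task I it holds with $S$ the projection onto a face of that polytope.*

We give the proof in seven steps. Steps 1 and 2 establish the upper bound, and the others establish the lower bound.

**Step 1** Claim that the iterates (5) satisfy, for all $u\in C$,
$$\tfrac1Lf(u,y^k)+\tfrac14\|x^k-y^k\|^2\le(1+\sigma)\big(\|x^k-u\|^2-\|t^k-u\|^2\big)+5\sigma\varepsilon^2,\tag{6}$$
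and that $\|x^k-y^k\|\le\varepsilon/2$ implies $\|x^k-\hat t(x^k)\|\le\varepsilon$.

*Proof of Step 1* Drop the index $k$, and put $a=\|x-y\|$ and $b=\|y-\tilde t\|$. Inequality (4) for the first pair, with $u=y$, gives $\|y-\tilde y\|^2\le\sigma(a^2+\varepsilon^2)$. Therefore
$$\|\tilde t-\tilde y\|^2\ge\tfrac34b^2-3\|y-\tilde y\|^2\ge\tfrac34b^2-3\sigma(a^2+\varepsilon^2).$$
Now add (4) for the first pair, with $u=\tilde t$, to (4) for the second pair. By (A2),
$$-\tfrac1Lf(y,u)+\tfrac12a^2-\tfrac12b^2\le\sigma\|\tilde t-x\|^2-\|\tilde t-\tilde y\|^2+(1+\sigma)\big(\|x-u\|^2-\|t-u\|^2\big)+2\sigma\varepsilon^2.$$
Using $\|\tilde t-x\|^2\le2a^2+2b^2$ and monotonicity, we obtain
$$\tfrac1Lf(u,y)+\big(\tfrac12-5\sigma\big)a^2+\big(\tfrac14-2\sigma\big)b^2\le(1+\sigma)\big(\|x-u\|^2-\|t-u\|^2\big)+5\sigma\varepsilon^2,$$
which implies (6).

Next let $\hat y=\hat y(x)$. Inequality (4) with $u=\hat y$ and strong convexity of the first program in (1) give $\|y-\hat y\|^2\le\sigma(\|x-\hat y\|^2+\varepsilon^2)$. If $a\le\varepsilon/2$, it follows that $0.95\|x-\hat y\|\le0.55\,\varepsilon$. Lemma 2.1 then gives $\|x-\hat t(x)\|\le\varepsilon$. □

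**Step 2** Claim that, for $\varepsilon\le D$, both tasks are solved within $2K$ iterations of (5), where $K=\lceil340D^2/\varepsilon^2\rceil$.

*Proof of Step 2* Let $u\in\mathrm{Fix}(S)$. Expand the squared norm of the convex combination in (5), and keep only the negative term that belongs to the pair $x^k,S(x^k)$. This gives
$$\frac{\gamma_k}2\Big(\|x^k-u\|^2-\|t^k-u\|^2+\tfrac12\|x^k-S(x^k)\|^2\Big)\le\|x^k-u\|^2-\|x^{k+1}-u\|^2+\alpha_kD^2.$$
Over the range $K\le k<2K$ we have $\sum\alpha_k\le1$ and $\sum\gamma_k\ge K/4$. Let $\bar\gamma_k$ be the weights $\gamma_k$ normalized to have sum one over this range. By (6),
$$\sum_{k=K}^{2K-1}\bar\gamma_k\Big(\tfrac1Lf(u,y^k)+\tfrac14\|x^k-y^k\|^2+\tfrac12\|x^k-S(x^k)\|^2\Big)\le\frac{17D^2}K+5\sigma\varepsilon^2\le\frac{\varepsilon^2}{16}.\tag{7}$$

For Task I, take a common solution $u$, so that $f(u,y^k)\ge0$. Choose $k$ in the range to minimize the sum of the last two terms in the bracket. Then $\|x^k-y^k\|\le\varepsilon/2$ and $\|x^k-S(x^k)\|\le\varepsilon$, and $x^k$ solves the task by Step 1.

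For Task II, (7) holds for every $u\in C$. By convexity of $f(u,\cdot)$, the point $\sum\bar\gamma_ky^k$ has gap at most $L\varepsilon^2/16$.

In both cases the number of calls is $4Kn_\varepsilon/\sigma^2$. □

We turn to the lower bound, which uses several known devices. Hiding a chain of coordinates goes back to [9]; see [17] for randomized methods. Smoothed maxima give the lower bounds of [10], and we smooth as in [18]. Inner chains were inserted between the links of an outer chain in [19], for nonconvex problems. Our feasible set is a variant of the sequence-form polytope [20].

The difficulty here is to insert the inner chains while keeping monotonicity, convexity and a Lipschitz-type constant independent of their length. We start from an operator that pushes each outer coordinate towards the preceding one. A term $r$ hides this push while the next coordinate is still small, but destroys monotonicity. A term $E$ restores monotonicity, but destroys convexity. A term $\phi$ restores convexity and discloses only one inner coordinate per call. All three vanish near the solution.

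Fix integers $N,n\ge1$, and put
$$T=Nn,\qquad\tau=\frac1{100N},\qquad\delta=\frac1{16n},\qquad\theta_i=\frac12-2\delta i\quad(1\le i\le n).$$
Below, $\lesssim$ denotes an inequality up to an absolute constant, $|\cdot|$ is the Euclidean norm, and $t_+=\max\{t,0\}$.

One block of the construction lives on
$$Q=\{p=(u,w)\in\mathbb R\times\mathbb R^n:\ 1\ge u\ge w_1\ge\dots\ge w_n\ge0\},$$
and we always write $v=w_n$. We use the norm $|p|_n=(u^2+|w|^2/n)^{1/2}$, whose dual norm is $|(\xi_0,\xi)|_*=(\xi_0^2+n|\xi|^2)^{1/2}$. With $\Sigma$ the unit simplex of $\mathbb R^n$, define
$$\Gamma(p)=\max_{\pi\in\Sigma}\Big\{\sum_{i=1}^n\pi_i(\theta_iu-w_i)-\frac{\delta u}2|\pi|^2\Big\}-\tau,\qquad\rho(p)=\sqrt{u^2+(v-\tau)_+^2},$$
$$\phi=\Gamma_+^2+(\Gamma+\rho/10)_+^2.$$
The functions $\Gamma$, $\rho$ and $\phi$ are convex.

Fix once and for all a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $]-\infty,0]$ and $0$ on $[1/4,\infty[$. Put
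$$\zeta(u)=(u-7\tau)_+,\qquad r(p)=\zeta(u)\,\chi\Big(\frac{v-\tau}{\zeta(u)}\Big),\qquad E(a,c)=\frac{(a^2-c^2)^2}{a^2+c^2},$$
where $r=0$ if $\zeta(u)=0$, and $E(0,0)=0$. Note that
$$(a-c)^2\le E(a,c)\le2(a-c)^2,\quad\forall a,c\ge0.\tag{8}$$

**Step 3** Claim that $r$ is Lipschitz continuous in $(u,v)$ with an absolute constant, and that $\phi=r=0$ at points of $Q$ with $v+\tau>2u/3$. Claim also that there is an absolute constant $K_0$ such that, for every $a\ge0$, the function
$$W_a(p)=200K_0\,\phi(p)-E(a,r(p))$$
is convex and continuously differentiable on $Q$, with
$$|\nabla W_a(p)|_*\lesssim\sqrt n\,(u-v),\qquad|\nabla W_a(p)-\nabla W_a(p')|_*\lesssim n^2|p-p'|_n.\tag{9}$$

*Proof of Step 3* Take $\pi=(0,\dots,0,1)$ for a lower bound, and use $w_i\ge v$ and $\rho\le\sqrt2\,u$ for an upper bound. On $Q$ we get
$$\tfrac13u-v-\tau\le\Gamma\le\Gamma+\tfrac1{10}\rho\le\tfrac23u-v-\tau.\tag{10}$$
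The function $r$ vanishes on $Q$ outside the closed set
$$Z=\{p\in Q:\ u\ge7\tau,\ v-\tau\le(u-7\tau)/4\}.$$
On $Z$ we have $\Gamma\ge u/12-\tau/4>0$. Together with (10), this proves the vanishing statement.

Regard $r$ and $e_a=E(a,r)$ as functions of $(u,v)\in\mathbb R^2$. For $u>7\tau$ and $t=(v-\tau)/\zeta(u)$,
$$\nabla r=\big(\chi(t)-t\chi'(t),\ \chi'(t)\big),\qquad\nabla^2r=\frac{\chi''(t)}{\zeta(u)}\begin{pmatrix}t^2&-t\\-t&1\end{pmatrix}.$$
Thus $|\nabla r|\lesssim1$ and $\|\nabla^2r\|\lesssim1/\zeta(u)$. Since $0\le r\le\zeta(u)$, the function $r$ is continuous, and hence Lipschitz with an absolute constant.

The function $E(a,\cdot)$ is smooth and even, and homogeneity gives $|\partial_c^2E|\lesssim1$. Hence $|\partial_cE(a,c)|\lesssim|c|$. By the chain rule there is an absolute constant $K_0$ such that
$$|\nabla e_a|\le K_0\zeta(u),\qquad\|\nabla^2e_a\|\le K_0\qquad(u>7\tau).$$
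For $u\le7\tau$, $e_a$ is constant. So $e_a$ has a $K_0$-Lipschitz gradient on $\mathbb R^2$. Moreover, $e_a$ does not depend on $v$ when $v\le\tau$. The $C^1$ function $K_0\rho^2-e_a$ therefore has a positive semidefinite Hessian off the lines $u=7\tau$ and $v=\tau$, and so it is convex.

On the set $\{\Gamma>0\}$ we have
$$W_a=400K_0(\Gamma+\rho/20)_+^2+(K_0\rho^2-e_a),$$
and the right-hand side is convex. On $Q\setminus Z$ we have $W_a=200K_0\phi-a^2$, whose right-hand side is also convex. These two relatively open sets cover $Q$. Thus $W_a$ is locally convex on $Q$, and hence convex.

It remains to prove (9). For $u>0$, the maximizer in $\Gamma$ is unique and equals $\pi=\mathrm{Proj}_\Sigma((\theta-w/u)/\delta)$. Hence
$$\nabla\Gamma=\big(\langle\theta,\pi\rangle-\tfrac\delta2|\pi|^2,\ -\pi\big).$$
Let $p,p'\in Q$ with $u,u'>0$. Since $|w'/u'|\le\sqrt n$,
$$|\pi-\pi'|\le\frac{|w-w'|+\sqrt n\,|u-u'|}{\delta u}\lesssim\frac{n^{3/2}}u|p-p'|_n.$$
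As $|\theta|\le\sqrt n$, the function $\Lambda=\Gamma$ satisfies
$$|\nabla\Lambda|_*\lesssim\sqrt n,\qquad|\nabla\Lambda(p)-\nabla\Lambda(p')|_*\lesssim\frac{n^2}u|p-p'|_n.$$
The same bounds hold for $\rho$, whose gradient in $(u,v)$ is the unit vector $(u,(v-\tau)_+)/\rho$, with $\rho\ge u$. They therefore hold for $\Lambda=\Gamma+\rho/10$ as well. For both choices of $\Lambda$, (10) gives $\Lambda_+\le u$, and so
$$|\Lambda_+(p)\nabla\Lambda(p)-\Lambda_+(p')\nabla\Lambda(p')|_*\le u\,|\nabla\Lambda(p)-\nabla\Lambda(p')|_*+|\Lambda(p)-\Lambda(p')|\,|\nabla\Lambda(p')|_*\lesssim n^2|p-p'|_n.$$
Near $u=0$ the function $\phi$ vanishes. In these norms, $\nabla e_a$ has Lipschitz constant at most $K_0n$. This proves the second estimate in (9).

The same bounds give $|\nabla W_a|_*\lesssim\sqrt n\,u$. The gradient vanishes unless $v\le2u/3$, in which case $u\le3(u-v)$. This proves the first estimate. □

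We now assemble the blocks. Let $J=\lceil8T/(\delta\tau)\rceil$. The space $\mathcal H$ has one coordinate $x_{\mathsf a}$ for each word $\mathsf a$ of length $1,\dots,T$ in the letters $1,\dots,J$, and one further coordinate $s(x)$. Call $s$, and the coordinates whose word length is divisible by $n$, *heavy*. In the inner product, heavy coordinates have weight $1$ and the others have weight $1/n$. Let $P$ be the orthogonal projection onto the heavy coordinates.

With the convention $x_\emptyset=1$, define
$$C=\Big\{x\in\mathcal H:\ x\ge0,\ \ s(x)\le1,\ \ \sum_{i=1}^Jx_{\mathsf ai}\le x_{\mathsf a}\ \text{ for all words }\mathsf a\text{ of length less than }T\Big\}.$$
Let $S$ set the coordinate $s$ to zero. The coordinates of any fixed word length are nonnegative with sum at most $1$, and the weights of the $T$ lengths have sum at most $2N$. Hence $(\operatorname{diam}C)^2\le4N+1\le5N$.

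The bifunction depends on a hidden word $\mathsf h$ of length $T$. Let $x_{[j]}$ be the coordinate at its prefix of length $j$. On $C$,
$$1=x_{[0]}\ge x_{[1]}\ge\dots\ge x_{[T]}\ge0.\tag{11}$$
Put $z_b(x)=x_{[bn]}$ for $0\le b\le N$. For $1\le b\le N$, put
$$p_b(x)=(x_{[(b-1)n]},\dots,x_{[bn]})\in Q,\qquad r_b(x)=r(p_b(x)).$$
Let $\psi(t)=\min\{\frac14,(\frac12-t)_+\}$. For a function $h$ on $C$, write $\Delta h=h(y)-h(x)$; in particular $\Delta z_0=0$. Define $F:C\to\mathcal H$ by
$$\langle F(x),y-x\rangle=\langle Px,y-x\rangle-\psi(z_N(x))\,\Delta s+\sum_{b=1}^N\Big[-\zeta(z_{b-1}(x))\,\Delta z_b+r_b(x)(\Delta z_b-\Delta z_{b-1})\Big],$$
and set
$$f(x,y)=\langle F(x),y-x\rangle+\sum_{b=1}^N\Big[200K_0\,\Delta(\phi\circ p_b)-E\big(r_b(x),r_b(y)\big)\Big].\tag{12}$$

We also need the *plain instance*, in which $n=1$ and both $r$ and $\phi$ are replaced by zero. Its sections $f(x,\cdot)$ are affine. Steps 4–6 apply to both instances.

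**Step 4** Claim that there are absolute constants $L_0,M_0\ge1$ such that $f$ satisfies (A2) with $L_0$ in place of $L$, and (A3) with the modulus $M_0\min\{n^2t,\sqrt n\}$.

*Proof of Step 4* Clearly $f$ is continuous and $f(x,x)=0$. Put $d_b=\Delta z_b$. There are numbers $t_b\in[0,1]$ with $\Delta(\zeta\circ z_{b-1})=t_bd_{b-1}$. Since $\|P(y-x)\|^2\ge(\Delta s)^2+\sum_bd_b^2$, inequality (8) gives
$$\begin{aligned}-f(x,y)-f(y,x)\ge{}&\Big[(\Delta s)^2-\Delta(\psi\circ z_N)\,\Delta s+\tfrac12d_N^2\Big]\\&+\sum_{b=1}^N\Big[\tfrac12d_{b-1}^2+\tfrac12d_b^2-t_bd_{b-1}d_b+\Delta r_b\,(d_b-d_{b-1})+2(\Delta r_b)^2\Big].\end{aligned}$$
The first bracket is nonnegative because $\psi$ is $1$-Lipschitz. Checking the endpoints $t_b=0$ and $t_b=1$ shows that
$$\tfrac12d_{b-1}^2+\tfrac12d_b^2-t_bd_{b-1}d_b\ge\tfrac14(d_b-d_{b-1})^2.$$
So the other brackets are nonnegative too, and $f$ is monotone.

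By Step 3, $\sum_b(\Delta r_b)^2\lesssim\|y-x\|^2$. The functions $\zeta$ and $\psi$ are $1$-Lipschitz, and the coordinates $z_1,\dots,z_N,s$ are heavy. Hence $F$ is Lipschitz with an absolute constant. In $f(x,z)-f(x,y)-f(y,z)$ the terms with $\phi$ cancel. By (8), what remains is at most
$$\langle F(x)-F(y),z-y\rangle+2\sum_b\big(r_b(x)-r_b(y)\big)^2+2\sum_b\big(r_b(y)-r_b(z)\big)^2\lesssim\|x-y\|^2+\|y-z\|^2.$$
This proves (A2).

For fixed $x$, $f(x,\cdot)$ is an affine function plus $\sum_bW_{r_b(x)}\circ p_b$. It is therefore convex and differentiable, and we take $f'(x,\cdot)$ to be its gradient. The linear part of $y\mapsto(p_b(y))_b$ has norm at most $\sqrt2$, since
$$\sum_b|p_b(y)-p_b(y')|_n^2\le2\|y-y'\|^2.$$
Consequently,
$$\|f'(x,y)-f'(x,y')\|^2\le2\sum_b\big|\nabla W_{r_b(x)}(p_b(y))-\nabla W_{r_b(x)}(p_b(y'))\big|_*^2.$$
The second estimate in (9) bounds the right-hand side by a constant times $n^4\|y-y'\|^2$. By (11), the differences $z_{b-1}-z_b$ are nonnegative with sum at most $1$. So the first estimate in (9) bounds it by a constant times $n$, independently of $N$. □

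**Step 5** Claim that $\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)\ne\emptyset$ and that, with $\lambda=1/(2L_0)$, every $x\in C$ with $z_N(x)<\delta\tau$ satisfies
$$\mathrm{Gap}(x)\ge\frac18,\qquad\max\big\{\|x-\hat t(x)\|,\|x-S(x)\|\big\}\ge\frac1{40L_0}.\tag{13}$$

*Proof of Step 5* Define $x^*\in C$ by $x^*_{[j]}=1-7\tau b$ for $(b-1)n<j\le bn$, all other coordinates being zero. Then $z_N(x^*)=0.93$. Every block has $v>2u/3$, so $r$ and $\phi$ vanish near $p_b(x^*)$. Also $z_b(x^*)=\zeta(z_{b-1}(x^*))$ and $\psi(z_N(x^*))=0$. Hence $f'(x^*,x^*)=F(x^*)=0$, and $x^*\in\mathrm{Sol}(f,C)$ by convexity. Clearly $S(x^*)=x^*$.

Let $x^\circ$ be obtained from $x^*$ by lowering $x^*_{[j]}$ to $3/4$ for $(N-1)n<j\le T$. Again every block has $v>2u/3$, and $\psi(3/4)=0$. The only nonzero coordinate of $f'(x^\circ,x^\circ)$ is the one at $z_N$, and it equals $0.75-0.93$. By convexity,
$$\mathrm{Gap}(x)\ge f(x^\circ,x)\ge0.18\,\big(0.75-z_N(x)\big)\ge\tfrac18.$$

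Finally, $\psi(z_N(x))=\frac14$, and the coordinate $s$ separates from the others in (1). Thus $s(\hat y(x))=s(x)-\lambda(s(x)-\frac14)$. If $s(x)\le\frac18$, Lemma 2.1 gives $\|x-\hat t(x)\|\ge0.4\lambda/8=1/(40L_0)$. Otherwise $\|x-S(x)\|=s(x)>\frac18$. □

**Step 6** Claim that, for every method with at most $T-1$ calls, there is a word $\mathsf h$ for which the output satisfies $z_N<\delta\tau$ with probability at least $3/4$.

*Proof of Step 6* For $1\le j\le T$, let
$$U_j=\{(x,y)\in C\times C:\ x_{[j]}<\delta\tau,\ y_{[j]}<\delta\tau\}.$$
This set is relatively open and is determined by the first $j$ letters of $\mathsf h$. We show that the restriction of $f$ to $U_j$ is determined by these letters too.

Write $j=(b-1)n+k$ with $1\le k\le n$. The term $\langle Px,y-x\rangle$ does not depend on $\mathsf h$, and $\psi(z_N(x))=\frac14$ on $U_j$. Blocks before $b$ involve only prefixes shorter than $j$. In blocks after $b$, (11) gives $u<\tau$, so $\zeta$, $r$ and $\phi$ vanish at both points. For the plain instance, block $b$ ends at $j$ and there is nothing more to prove.

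In block $b$ of the full instance, both points have $v<\tau$. Hence $r=\zeta(u)$ and $\rho=u$. The two terms containing $\Delta z_b$ cancel, leaving $-\zeta(z_{b-1}(x))\Delta z_{b-1}$. The term with $E$ involves only $z_{b-1}$. It remains to consider $\phi$, which is zero if $u\le\tau$. If $u>\tau$, then $w_k<\delta u$, and for every $i>k$,
$$(\theta_ku-w_k)-(\theta_iu-w_i)>\delta u.$$
On $\Sigma$, the partial derivative with respect to $\pi_k$ of the objective defining $\Gamma$ therefore exceeds the one with respect to $\pi_i$. So the maximizer has $\pi_i=0$ for all $i>k$, and $\phi$ is a function of $u,w_1,\dots,w_k$ alone. This proves the assertion about $f$. Since $U_j$ is relatively open and $C$ has interior points, the assertion holds for $f'$ as well.

Now fix the random choices of the method, and draw $\mathsf h$ uniformly. We may assume that exactly $T-1$ calls are made, and we regard the output $x$ as a $T$-th call at $(x,x)$. Let $\mathcal G_j$ be the event that the $i$-th call lies in $U_i$ for all $i\le j$. By induction, $\mathcal G_{j-1}$ is determined by the first $j-1$ letters, and on this event so is the $j$-th call $(x,y)$.

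Among the $J$ one-letter extensions of this prefix, at most $2/(\delta\tau)$ carry a coordinate of $x$ or $y$ of size at least $\delta\tau$. The $j$-th letter is uniform and independent of the earlier ones. Hence
$$\Pr(\mathcal G_{j-1}\setminus\mathcal G_j)\le\frac2{J\delta\tau}\le\frac1{4T},$$
and $\Pr(\mathcal G_T)\ge3/4$. Averaging over the random choices of the method, and then selecting $\mathsf h$, proves the claim. □

**Step 7** Claim that the lower bound of Theorem 3.1 holds.

*Proof of Step 7* Put $\ell=50L_0\varepsilon$ and $N=\lfloor D^2/(5\ell^2)\rfloor$. For $a_0=1/(150L_0)$ and $\varepsilon\le a_0D$, we have $N\ge1$, and so $N\ge D^2/(10\ell^2)$. Replace $C$ by $\ell C$, and $f$ by
$$(x,y)\mapsto\frac{L\ell^2}{L_0}\,f(x/\ell,y/\ell).$$
By Steps 4 and 5, conditions (A1) and (A2) hold, both for our $S$ and for the identity. Condition (A3) holds with the modulus
$$BL\min\{n^2t,\varepsilon\sqrt n\},\qquad B=50M_0.\tag{14}$$

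Let $k=n_\varepsilon-1$. If $k\ge B^2$, choose $n=\lfloor k/B^2\rfloor$. Minimality in (2), together with (3), gives $\omega(t)\ge L\min\{k^2t,\varepsilon\sqrt k\}$, which dominates (14). If $k<B^2$, use the plain instance, whose modulus is zero. In both cases the instance is admissible and $n\ge n_\varepsilon/(4B^2)$.

The programs (1) commute with the scaling. The two lower bounds in (13) therefore become $L\ell^2/(8L_0)>L\varepsilon^2$ and $\ell/(40L_0)>\varepsilon$. By Step 6, a method with fewer than $T$ calls fails either task with probability at least $3/4$ on some instance. Since
$$T=Nn\ge\frac{D^2}{10\ell^2}\cdot\frac{n_\varepsilon}{4B^2},$$
the theorem is proved. □

**Remark 3.1** The sets $U_j$ are relatively open. So the lower bound remains valid if a call returns the whole germ of $f$ at $(x,y)$, including any derivatives in either variable that exist there. After multiplying $J$ by $R$, it also bounds the number of rounds of a method that makes $R$ parallel calls per round.

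## 4 Applications

For $\omega(t)=Mt^\nu$, definition (2) gives $n_\varepsilon=\lceil(M/(L\varepsilon^{1-\nu}))^{2/(1+3\nu)}\rceil$. Theorem 3.1 then takes the following form.

**Theorem 4.1** *Let $\omega(t)=Mt^\nu$ with $M>0$ and $0\le\nu\le1$. Up to absolute constants, the complexity of Task I for $0<\varepsilon\le a_0D$ is*
$$\frac{D^2}{\varepsilon^2}\bigg[1+\Big(\frac M{L\varepsilon^{1-\nu}}\Big)^{\frac2{1+3\nu}}\bigg],$$
*and the complexity of reaching $\mathrm{Gap}(x)\le\eta$, for $0<\eta\le a_0^2LD^2$, is*
$$\frac{LD^2}\eta+D^2\bigg(\frac{M^2L^{2\nu}}{\eta^{2+2\nu}}\bigg)^{\frac1{1+3\nu}}.$$

We compare this with mixed variational inequalities, for which
$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).\tag{15}$$
Here $F$ is monotone and $L$-Lipschitz, and $\varphi$ is continuous and convex, with subgradients $\varphi'$ of modulus $\omega$. Such a bifunction satisfies (A2) and (A3) with $f'(x,y)=F(x)+\varphi'(y)$. The next statement is a routine extension to general $\omega$ of the accelerated mirror-prox bound of [5].

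**Proposition 4.1** *Let $f$ have the form (15) on a nonempty, closed and convex set of diameter at most $D$. For every $m\ge1$, one can find with $2m$ calls a point $x\in C$ such that*
$$\mathrm{Gap}(x)\le\frac{2LD^2}m+\frac{17D\,\omega(Dm^{-3/2})}{\sqrt m}.$$

*Proof* Put $G=\omega(Dm^{-3/2})$, $H=Gm^{3/2}/D$, $\kappa=2Lm+16H$ and $A_j=j(j+1)/2$. By (3), $\omega(t)\le G+Ht$. Starting from $v_0=\bar y_0\in C$, compute for $j=1,\dots,m$
$$\xi_j=\frac{A_{j-1}\bar y_{j-1}+jv_{j-1}}{A_j},\qquad y_j=\mathrm{Proj}_C\Big(v_{j-1}-\frac j\kappa f'(v_{j-1},\xi_j)\Big),$$
$$v_j=\mathrm{Proj}_C\Big(v_{j-1}-\frac j\kappa f'(y_j,\xi_j)\Big),\qquad\bar y_j=\frac{A_{j-1}\bar y_{j-1}+jy_j}{A_j}.$$
Let $u\in C$ and $d_j=\|y_j-v_{j-1}\|$. Linearizing $\varphi$ at $\xi_j$ as in Lemma 2.2, and using the monotonicity of $F$, we get
$$A_jf(u,\bar y_j)\le A_{j-1}f(u,\bar y_{j-1})+j\langle f'(y_j,\xi_j),y_j-u\rangle+Gjd_j+2Hd_j^2.$$
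Since $jL/\kappa\le1/2$, the extragradient inequality [5, Proposition 4.2] gives
$$j\langle f'(y_j,\xi_j),y_j-u\rangle\le\tfrac\kappa2\big(\|v_{j-1}-u\|^2-\|v_j-u\|^2\big)-\tfrac\kappa4d_j^2.$$
Also $Gjd_j+2Hd_j^2-\frac\kappa4d_j^2\le2G^2j^2/\kappa$. Summing over $j$,
$$A_mf(u,\bar y_m)\le\frac{\kappa D^2}2+\frac{2G^2m^3}\kappa\le\Big(Lm+\frac{65}8H\Big)D^2.$$
Dividing by $A_m\ge m^2/2$ proves the bound for $x=\bar y_m$. □

For fixed $L,M,D$, the exponents of $1/\eta$ in the number of calls are as follows.

| Problem class | General $\nu$ | $\nu=0$ | $\nu=\frac13$ | $\nu=\frac12$ | $\nu=1$ |
|---|---|---|---|---|---|
| Mixed variational inequalities (upper bound) | $\max\{1,\frac2{1+3\nu}\}$ | $2$ | $1$ | $1$ | $1$ |
| Lipschitz-type Ky Fan inequalities (exact) | $\frac{2+2\nu}{1+3\nu}$ | $2$ | $\frac43$ | $\frac65$ | $1$ |

The second exponent is strictly larger for every $0<\nu<1$. For $\nu=1$ and $M\ge L$, the difference lies in the dependence on $M$: the exact order is $\sqrt{LM}\,D^2/\eta$, against $O(LD^2/\eta+D\sqrt{M/\eta})$ for (15).

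## 5 Conclusion

Over the class (A1)–(A3), the work spent on the strongly convex programs of [4] cannot be shared between iterations so as to save more than a constant factor. With an accelerated inner solver, Anh's scheme is optimal among all methods that use local information about the bifunction, for every concave modulus of continuity of the subgradients.

The lower bound is a worst-case statement over feasible sets. Our polytope has dimension exponential in the number of calls, and the ordering (11) is what keeps the modulus independent of the number of blocks. We do not determine the complexity in a fixed dimension, or when $C$ is required to be a ball.
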